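# Stimulus preference and the non-analyticity of Poisson spike train entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short time expansions of spike train entropy assume that the entropy is analytic in the window length $T$. We examine this assumption, at high temporal resolution, for conditionally independent Poisson cells with positive analytic rates and finitely many stimuli. The entropy is always infinitely differentiable. Under an explicit non-degeneracy condition on the rates it is analytic, isolated ties apart, for as long as one stimulus is preferred by every cell. From then on it is analytic nowhere, for almost all stimulus probabilities and cell gains. If the preference is already tied or divided at onset, and the initial logarithmic slopes of each cell's rates differ between stimuli, the Taylor series at $T=0$ almost always diverges. We find the exact order of growth of its coefficients. The same results hold for the mutual information.

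PACS numbers: 87.19.La, 89.70.+c, 02.50.Ey

The information which a spike train carries about a stimulus is a difference of two entropies. Measuring them directly [1] requires more trials than many experiments can supply. A widely used alternative expands them in powers of the window length $T$, so that only firing rates and pair correlations have to be estimated [2–4]. Schultz and Panzeri list the analyticity of the entropy in $T$ as one of the four assumptions of this method [4]. The companion paper supports the assumption by numerical comparisons, and suggests that trouble is most likely in artificial models with instantaneous correlations [3].

In this Letter we ask when the assumption is true. It fails already for Poisson neurons with analytic rates, however low those rates are. The failure begins at an identifiable moment, when a cell first changes its preferred stimulus or two cells first disagree. The entropy then becomes, generically, a smooth function which is not analytic at any point.

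The closest results known to us show loss of analyticity at a single parameter value. For a binary signal in Gaussian noise, the information is analytic at every positive signal to noise ratio, but not at zero [5]. Entropy rates of continuous hidden Markov models are analytic under suitable conditions, and an example in [6] fails where two noise variances coincide. Our mechanism resembles the accumulation of singularities found by Nickel in the multiparticle terms of the Ising susceptibility [7]. As in that problem, the difficulty is to show that the singularities survive summation. We do so for almost all parameters, using the separate analyticity argument of Bernstein and Siciak [8].

We study $C$ cells responding to $K\ge2$ stimuli, which have probabilities $q_s>0$. Given stimulus $s$, the cells fire as independent Poisson processes with rates
$$\overline r_a(t;s)=g_a\,u_{as}(t).$$
The gains $g_a$ are positive, and the profiles $u_{as}$ are positive and real analytic on $[0,\infty)$. The profiles are fixed throughout. "Almost all" refers to Lebesgue measure on the probabilities and gains.

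Let $\mathbf n=(n_1,\dots,n_C)$ be a vector of spike counts with total $N$, and let the $i$-th spike come from cell $a_i$ at time $t_i$. Define
$$R_s=\prod_{i=1}^N u_{a_is}(t_i),\qquad \rho=\sum_s q_sR_s,\qquad f_{\mathbf n}(T,q)=\int_{[0,T]^N}\rho\ln\rho\;dt. \tag{1}$$
Put $U_{as}(T)=\int_0^Tu_{as}\,dt$, and write $qe^{-gU}$ for the vector with entries $q_s\exp(-\sum_ag_aU_{as})$.

The window length is a continuous variable only in the limit of small bin width $\Delta t$. In that limit the total entropy, in nats, takes the standard point process form [9]
$$H(T)=-\sum_a\overline N_a(T)\ln(g_a\Delta t)-\Phi(T),\qquad \Phi(T)=\sum_{\mathbf n}\frac{g^{\mathbf n}}{\mathbf n!}\,f_{\mathbf n}\big(T,qe^{-gU(T)}\big), \tag{2}$$
where $\overline N_a$ is the mean count of cell $a$.

The mean counts are analytic in $T$. So is the noise entropy, $\sum_a\langle\int_0^T\overline r_a[1-\ln(\overline r_a\Delta t)]\,dt\rangle_s$. Thus $H$, the mutual information and $-\Phi$ differ by analytic functions, and it suffices to study $\Phi$. Multiplying a probability vector $q$ by $\alpha>0$ changes $\Phi$ into $\alpha\Phi+\alpha\ln\alpha$, so we may drop the normalisation of $q$.

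We say that cell $a$ *prefers* $s$ at time $t$ if $s$ maximises $u_{as}(t)$, and that there is a *tie* if the maximiser is not unique. Let $T_*$ be the supremum of those $T$ for which some one stimulus is preferred by every cell throughout $[0,T]$. If there is no such $T$, put $T_*=0$. The relative time course of two responses is described by
$$v_a^{ss'}(t)=\frac{d}{dt}\ln\frac{u_{as}(t)}{u_{as'}(t)}.$$
We shall use two non-degeneracy conditions.

(i) For each pair $s\ne s'$, none of the functions $v_1^{ss'},\dots,v_C^{ss'}$ vanishes identically, and no two of them are proportional.

(ii) $v_a^{ss'}(0)\ne0$ for all $a$ and all $s\neq s'$.

For a single cell, (i) says only that no two stimuli evoke proportional rate profiles. For any number of cells it implies that ties occur at isolated times.

**Theorem 1.** *(a) For all probabilities and gains, $H$ is infinitely differentiable. On each bounded interval there is a constant $B$ such that*
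$$|H^{(k)}(T)|/k!\le(Bk/\ln k)^k,\qquad k\ge2. \tag{3}$$
*If one stimulus is preferred by every cell throughout $[0,T_0]$, and there is no tie at $T_0$, then $H$ is analytic at $T_0$.*

*(b) Assume (i). For almost all probabilities and gains, $H$ is analytic at no point of $[T_*,\infty)$, and its Taylor series has zero radius of convergence at a dense set of these points.*

The expansion of [4] is made at $T=0$. By (a), it converges to $H$ near zero if all cells initially prefer the same stimulus, without ties. The second theorem treats the remaining case.

**Theorem 2.** *Assume (ii). Suppose that at $t=0$ either some cell has a tie, or two cells prefer different stimuli. Then, for almost all probabilities and gains,*
$$0<\limsup_{k\to\infty}\frac{\ln k}{k}\left|\frac{H^{(k)}(0)}{k!}\right|^{1/k}<\infty. \tag{4}$$

A tie at $t=0$ is present whenever a cell's responses start from a common spontaneous rate.

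The idea behind both theorems is as follows. When spikes can support different stimuli, there are arbitrarily long words whose evidence is almost balanced. Moving $n$ of their spikes by a time of order $1/n$ can change the most probable stimulus. Such words are very rare, which keeps $H$ smooth, but they introduce structure at arbitrarily short time scales.

In the proofs, $B$ and $c$ denote positive constants which may change from line to line. They never depend on spike counts or on the order of a derivative.

*Proof of Theorem 1(a).* Fix a horizon $T_1$. We allow complex parameters in the connected domain
$$\Omega=\Big\{(q,g):\ q_s\ne0,\ \ |\arg q_s|+\sum_a|\mathrm{Im}\,g_a|\,U_{as}(T_1)<\frac\pi2\ \text{ for all }s\Big\}.$$
It contains all the physical parameter values, and also the point $(\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$.

Restrict $(q,g)$ to a compact subset of $\Omega$, and substitute $t_i=T\tau_i$ with $\tau_i\in[0,1]$. Let $T$ be complex and within $c/(N+1)$ of $[0,T_1]$. For small $c$, the $K$ summands of $\rho$ in (2) all lie in a fixed sector $|\arg w|\le\pi/2-\delta$. Their moduli lie between $B^{-N-1}$ and $B^{N+1}$. Hence $f_{\mathbf n}(T,qe^{-gU})$ is holomorphic there and bounded by $B^{N+1}$.

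Cauchy's estimate, with the inequality $y^k\le(k/\ln k)^k\,k^y$ for $y\ge0$, gives
$$\frac{|\Phi^{(k)}(T)|}{k!}\le\sum_{N\ge0}\frac{B^{N+1}}{N!}\Big(\frac{N+1}{c}\Big)^k\le Bk\,e^{Bk}\Big(\frac{k}{c\ln k}\Big)^k .$$
This proves smoothness and (3). It also shows that for real $T\in[0,T_1]$, the function $\Phi$ and its $T$-derivatives are holomorphic on $\Omega$, with these bounds holding locally uniformly.

Now let stimulus 1 satisfy the hypothesis at $T_0$. Split each time integral into $[0,T_0]$ and the segment from $T_0$ to a nearby complex $T$. Write $\rho=\sum_sw_s$ for the summands in (2). If $j$ spikes lie on the segment, then for $s\ne1$
$$|w_s/w_1|\le Be^{-cj},\qquad|\arg(w_s/w_1)|\le B(j+1)|T-T_0|.$$
This is because the remaining spikes contribute real factors in $(0,1]$.

The first bound gives $\mathrm{Re}(\rho/w_1)\ge1/2$ for all $j$ above some $j_0$. The second gives the same for $j\le j_0$, once $|T-T_0|$ is small. All terms are therefore holomorphic and bounded by $B^{N+1}$ in one disc about $T_0$, and (2) converges uniformly there. ∎

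The lower bounds use the two-constants theorem of pluripotential theory [10], together with the fact that a subset of $\mathbb R^d$ of positive measure is not pluripolar. We need the following form. Let $G\subset\mathbb C^d$ be a domain, let $E\subset G\cap\mathbb R^d$ be compact with positive measure, and let $Z\subset G$ be compact. Then there are a compact $Z'\subset G$ and $\omega\in(0,1)$ such that every holomorphic $F$ on $G$ satisfies
$$\sup_Z|F|\le\big(\sup_E|F|\big)^{\omega}\big(\sup_{Z'}|F|\big)^{1-\omega}. \tag{5}$$
Its first use is to pass from the sum (2) to the individual terms.

**Lemma.** *Suppose that $\Phi$ is analytic on a compact interval $J$ for a set of $(q,g)$ of positive measure. Then there are an ellipse $D\supset J$ and a polydisc $V=\{|q_s-1|<\sigma\text{ for all }s\}$, with $\sigma<1$, such that every $f_{\mathbf n}$ extends holomorphically to the same domain $D\times V$.*

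*Proof.* Take $T_1$ beyond $J$ and expand $\Phi$ in Chebyshev polynomials on $J$. The coefficients $a_k(q,g)$ are holomorphic on $\Omega$ and locally bounded, uniformly in $k$.

Analyticity on $J$ is equivalent to $|a_k|\le Le^{-k/L}$ for all $k$ and some integer $L$. One value of $L$ therefore works on a compact set $E$ of positive measure. By (5), the $a_k$ decay exponentially, uniformly on a complex neighbourhood of $(\mathbf 1,0)$. So $\Phi$ is jointly holomorphic on the product of this neighbourhood with an ellipse $D$.

Shrink $D$ so that the profiles are holomorphic, bounded and zero-free on it. Replace $q$ by $qe^{gU(T)}$, which is permissible for $q$ near $\mathbf 1$ and $g$ small. For $T\in J$ the resulting function is $\sum g^{\mathbf n}f_{\mathbf n}(T,q)/\mathbf n!$. Its Taylor coefficients at $g=0$ give the required extensions. ∎

*Proof of Theorem 1(b).* If $H$ is analytic at some $T\ge T_*$, it is analytic on a compact interval $J\subset(T_*,\infty)$ with rational endpoints and no ties. There are countably many such intervals. It therefore suffices to contradict the conclusion of the Lemma for each of them.

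By the definition of $T_*$, one of two cases occurs after relabelling.

(A) Cell $a$ prefers stimulus 1 on $J$, and another cell $b$ prefers a different stimulus there.

(B) Cell $a$ prefers stimulus 1 on $J$, but $u_{as}(t)>u_{a1}(t)$ for some $s$ and some earlier $t$.

We first construct words whose posterior switches abruptly. Place $n$ spikes of cell $a$ at the end $T$ of the window, and add $m$ opposing spikes. In case (A) these come from cell $b$ and are also placed at $T$. In case (B) they come from cell $a$ and may lie anywhere in $[0,T]$. Let
$$x=1-\frac{R_1}{\sum_sR_s}$$
be the posterior probability, under equal priors, that the stimulus is not 1. Let $x_{\max}(T)$ be its maximum over the allowed spike positions.

For $s\ne1$, the maximum of $R_s/R_1$ is $\exp(m\eta_s-n\delta_s)$, where
$$\delta_s(T)=\ln\frac{u_{a1}(T)}{u_{as}(T)}>0,\qquad
\eta_s(T)=\begin{cases}\ln[u_{bs}(T)/u_{b1}(T)]&\text{in case (A)},\\ \max_{t\le T}\ln[u_{as}(t)/u_{a1}(t)]&\text{in case (B)}.\end{cases}$$
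In case (B), any $\eta_s$ which is positive somewhere on $J$ is constant on $J$.

The function $h=\max_{s\ne1}\eta_s/\delta_s$ is positive and continuous on $J$. It is not constant. Otherwise one of the ratios would equal that constant at infinitely many points, and hence identically. This would make $v_b^{s1}$ proportional to $v_a^{s1}$ in case (A), or make $v_a^{s1}$ vanish in case (B), contrary to (i).

Choose positive integers $n_0,m_0$, a compact subinterval $J'\subset J$ and a point $T_2\in J$ such that $h<n_0/m_0$ on $J'$ and $h(T_2)>n_0/m_0$. For $(n,m)=L(n_0,m_0)$ we obtain
$$\sup_{J'}x_{\max}\le Ke^{-cL},\qquad x_{\max}(T_2)\ge\tfrac12. \tag{6}$$
We shall show that the conclusion of the Lemma implies
$$x_{\max}(T_2)\le\frac2\sigma\Big(\sup_{J'}x_{\max}\Big)^{\omega}, \tag{7}$$
where $\omega$ is the exponent in (5) for $G=D$, $E=J'$ and $Z=\{T_2\}$. Since $\omega$ and $\sigma$ do not depend on $L$, the bounds (6) and (7) are incompatible for large $L$.

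Let $\mathcal O$ be the space of functions on $J\times V$ which extend holomorphically to $D\times V$. It is preserved by $\partial_T$, by the operators $\theta_s=q_s\,\partial/\partial q_s$, and by multiplication by holomorphic functions of $T$. Put
$$\lambda_a(T,\theta)=\sum_s\frac{u'_{as}(T)}{u_{as}(T)}\,\theta_s .$$

Consider the integral (1) with $n$ spikes of cell $a$ and $m$ of cell $b$. Let $e_{ij}$ be obtained from it by fixing $i$ of the former and $j$ of the latter at time $T$, instead of integrating over them. Then $e_{00}\in\mathcal O$, and differentiation gives
$$\partial_Te_{ij}=(i\lambda_a+j\lambda_b)\,e_{ij}+(n-i)\,e_{i+1,j}+(m-j)\,e_{i,j+1}. \tag{8}$$

In case (B), use (8) with $n+m$ spikes of cell $a$ and none of any other cell. It expresses each $e_{i+1,0}$ through $e_{i0}$. By induction, the integral with $n$ spikes fixed at $T$ and $m$ free spikes belongs to $\mathcal O$.

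Set $q=(1,1+z,\dots,1+z)$, so that $\rho=\rho_0(1+zx)$ with $\rho_0=\sum_sR_s$. For $k\ge2$, the coefficient of $z^k$ in $\rho\ln\rho$ is $\rho_0(-x)^k/[k(k-1)]$. Thus the moments
$$\mu_k(T)=\int_{[0,T]^m}\rho_0\,x^k\,dt$$
extend holomorphically to $D$. By Cauchy's estimate, $\limsup_k\sup_{Z'}|\mu_k|^{1/k}\le2/\sigma$ for every compact $Z'\subset D$.

On the real axis, $\mu_k(T_2)^{1/k}\to x_{\max}(T_2)$ and $\limsup_k\sup_{J'}\mu_k^{1/k}\le\sup_{J'}x_{\max}$. Apply (5) to $\mu_k$, take $k$-th roots, and let $k\to\infty$ at fixed $n,m$. This gives (7).

In case (A), equation (8) introduces two new terms at each step, and we separate them by elimination. Iterating it gives
$$\partial_T^ke_{00}=\sum_{i,j}W_{k,ij}(T,\theta)\,e_{ij},\qquad0\le k<(n+1)(m+1).$$
The entries of the square matrix $W$ are polynomials in $\theta$ with coefficients holomorphic on $D$, and they commute with one another. Put $P=\det W$. Cramer's rule gives $P(T,\theta)\,e_{nm}\in\mathcal O$.

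By induction, $W_{k,ij}$ has degree at most $k-i-j$. Differentiating a coefficient in $T$ does not raise the degree. The part of degree $k-i-j$ is therefore obtained by treating $\lambda_a,\lambda_b$ as constants. It is the $k$-th derivative at $\tau=0$ of
$$\binom ni\binom mj\Big(\frac{e^{\lambda_a\tau}-1}{\lambda_a}\Big)^i\Big(\frac{e^{\lambda_b\tau}-1}{\lambda_b}\Big)^j. \tag{9}$$

Hence $P$ has degree at most $d=\sum_kk-\sum_{i,j}(i+j)$, and its part $P_d$ of degree $d$ is the Wronskian of the functions (9) at $\tau=0$. These functions are related by a triangular transformation to the exponentials $e^{(i\lambda_a+j\lambda_b)\tau}$. By Vandermonde's formula, $P_d(T,y)\ne0$ for every $y\in\mathbb C^K$ at which the numbers $i\lambda_a(T,y)+j\lambda_b(T,y)$ are distinct.

At $y=(1,-1,0,\dots,0)$ these numbers are $iv_a^{12}(T)+jv_b^{12}(T)$. By (i), they are distinct for some $T\in J$. So $P_d$ does not vanish identically on the connected manifold $M=D\times\{\sum_sy_s=0\}$.

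Now $e_{nm}=\rho\ln\rho$, where $\rho=\sum_sy_s$ and $y_s=q_su_{as}(T)^nu_{bs}(T)^m$. Applying $\theta_1(\theta_1-1)$ to $Pe_{nm}$ shows that
$$P(T,\theta)\,\frac{y_1^2}{\rho}=\frac{(-1)^d\,d!\;y_1^2\,P_d(T,y)+\rho\,Q(T,y)}{\rho^{\,d+1}}$$
is holomorphic on $D\times V$. Here $Q$ is a holomorphic function. It follows that $P_d(T,y)=0$ wherever $\rho=0$.

The variables $(T,y)$ are coordinates on $D\times V$. A single zero of $\rho$ would therefore make $P_d$ vanish on a non-empty open subset of $M$, which is impossible. So $\rho$ has no zeros on $D\times V$.

In particular $\rho_0(1+zx)\ne0$ for $T\in D$ and $|z|<\sigma$. Thus $x(T)$ is holomorphic on $D$, with $|x|\le1/\sigma$. Applying (5) to $x$ gives (7), and the contradiction is complete in both cases.

Finally, consider the closed sets $\{T\ge T_*:|H^{(k)}(T)|\le L^{k+1}k!\text{ for all }k\}$, for integer $L$. None contains an interval, since $H$ would be analytic inside it. By Baire's theorem the complement of their union is dense, and there the Taylor series has zero radius. ∎

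The next proof uses potential theory to control the parameters for which a formal series converges, an idea which goes back to Lelong [11].

*Proof of Theorem 2.* The upper bound is (3). Write $c_k(q,g)=\Phi^{(k)}(0)/k!$, and suppose that $|c_k|^{1/k}=o(k/\ln k)$ on a set of positive measure. By Egorov's theorem this holds uniformly on a compact set of positive measure. By (5) and the locally uniform form of (3), it then holds uniformly on a complex neighbourhood of $(\mathbf 1,0)$.

Replace $q$ by $qe^{gU(T)}$, as in the Lemma. On a smaller neighbourhood, the new $k$-th coefficient is at most $\sum_{j\le k}B^{k-j}\sup|c_j|$, so it obeys the same estimate. Cauchy's inequalities in $g$ and $q$ now give a polydisc $V$ about $\mathbf 1$, of radius $\sigma<1$, on which
$$\big|[T^k]\,\partial_{q_s}^2f_{\mathbf n}\big|\le N!\,B^N\,b_k,\qquad b_k^{1/k}=o(k/\ln k). \tag{10}$$
Here $[T^k]$ denotes the Taylor coefficient at zero, and $b_k$ does not depend on $\mathbf n$ or $s$.

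For each $N$ there is a count vector, involving at most two cells, for which two of the numbers $R_s|_{T=0}$ are at least $c$ times the largest. If a cell has a tie, use $N$ of its spikes. Otherwise take two cells with different preferences, and transfer $N$ spikes from one to the other, one at a time. The leading stimulus must change at some step, and each step alters the ratios by a bounded factor. Call the two stimuli 1 and 2.

Put $t_i=T\tau_i$, take $q_2\in\{1,1+\sigma/2\}$, and take $q_s=1$ for $s>2$. Then
$$\partial_{q_1}^2f_{\mathbf n}=T^N\int_{[0,1]^N}\frac{R_1}{q_1+X}\,d\tau,\qquad X=\sum_{s\ge2}q_s\frac{R_s}{R_1}=X_0+X_1T+\cdots .$$
Here $c\le X_0\le B$, and
$$X_1=\sum_i\kappa_{a_i}\tau_i,\qquad\kappa_a=\sum_{s\ge2}q_s\,\frac{R_s}{R_1}\Big|_{T=0}v_a^{s1}(0).$$

The coefficient of $T^{N+j}$ is a polynomial of degree at most $j+1$ in $w=1/(q_1+X_0)$. Its coefficient of $w^{j+1}$ is $R_1|_{T=0}\int(-X_1)^j\,d\tau$. As $q_1$ ranges over $|q_1-1|<\sigma$, the variable $w$ covers a disc of radius at least $c$. Also $R_1|_{T=0}\ge B^{-N}$. Cauchy's estimate and (10) therefore give
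$$\Big|\int X_1^j\,d\tau\Big|\le B^{N+j}\,N!\;b_{N+j}. \tag{11}$$

Let $a$ be a cell with $n_a\ge N/2$. By (ii), one of the two choices of $q_2$ makes $|\kappa_a|\ge c$. Fix the times of all spikes not from cell $a$. Consider the event that the $\tau_i$ of cell $a$ are all below $1/4$, and the event that they are all above $3/4$. Each has volume at least $4^{-N}$, and throughout one of them $|X_1|\ge|\kappa_a|n_a/4$.

For even $j$, the left side of (11) is thus at least $4^{-N}(cN)^j$. Take $j=2N\lceil\ln N\rceil$ and $k=N+j$. Then $k/\ln k=O(N)$ and $N^{N/j}\le e^{1/2}$. Taking $j$-th roots in (11) gives $cN\le o(N)$, a contradiction. ∎

As an application, consider one cell with profiles $1$ and $1+\epsilon\sin\nu t$, where $0<\epsilon<1$. This is the test model of [3], with the modulation depth reduced to keep the rate positive. Its entropy and information are analytic during the first half cycle, $0<T<\pi/\nu$. For almost all probabilities and gains they are analytic at no later time, and their Taylor series at $T=0$ diverge as in (4).

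A second example shows that (i) cannot simply be omitted. It also gives a failure of analyticity for equiprobable stimuli, with no exceptional gains. The argument for the latter follows the method of Tracy and Widom [12], in which one term has an unbounded derivative that the others cannot cancel.

**Proposition.** *Take two cells and two stimuli, with $u_{11}=u_{22}=e^{t}$ and $u_{12}=u_{21}=e^{-t}$. For all probabilities and gains, $H$ is analytic at every $T>0$. For equal probabilities and any common gain $g>0$, it is not analytic at $T=0$.*

*Proof.* After the substitution $t_i=T\tau_i$, the integrand in (2) has $\rho=e^{\alpha(T)}\cosh(T\xi+\beta(T))$. Here $\xi=\sum\pm\tau_i$, and $\alpha,\beta$ are real entire functions. For $T$ in a small disc about $T_0>0$, the argument $z=T\xi+\beta$ satisfies $|\mathrm{Im}\,z|\le(1+|\mathrm{Re}\,z|)/4$ for every real $\xi$. In this region $\ln\cosh z$ is holomorphic and $O(1+|z|)$. So (2) converges uniformly on the disc.

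In the symmetric case, $\Phi=-2g\sinh T+e^{-2g\sinh T}F(T)$, where
$$F(T)=\sum_{N\ge1}\frac{g^N}{N!}\int_{[-T,T]^N}\psi\Big(\sum_it_i\Big)dt=2\sum_{N\ge1}\frac{g^N}{N!}\sum_{0\le j<N/2}(-1)^j\binom Nj\psi_N\big((N-2j)T\big).$$
Here $\psi(z)=\cosh z\,\ln\cosh z$, and $\psi_N$ is its $N$-fold integral from zero.

The function $\psi$ is holomorphic for $\mathrm{Re}\,z>0$ and continuous up to the imaginary axis. It and all the $\psi_N$ are bounded there by $Be^{2|z|}$. So $F$ is also holomorphic in this half plane and continuous on its closure. On the axis, $\psi$ is smooth for $|z|<\pi/2$, while $\psi'$ is unbounded as $z\to i\pi/2$.

Consider $F(i\tau)$ near $\tau=\pi/(2L)$, for a positive integer $L$. The terms with $N<L$ are smooth. Those with $N>L$ have $L+1$ continuous derivatives, with the summable bounds $B^NN^{L+1}/N!$. For $N=L$, the parts with $j\ge1$ are smooth, but the part with $j=0$ has an unbounded derivative of order $L+1$.

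Thus $F(i\tau)$ fails to be smooth at points accumulating at zero. This could not happen if $F$ agreed with a convergent power series on some interval $[0,\delta)$. ∎

These results do not invalidate the second order formulae used in data analysis. By (3), the series in $T$ remains an asymptotic expansion to every order.

The formulae of [3,4] also keep the full time dependence of the rates, and are ordered by the number of spikes. For our model they are the first two terms of a different series, obtained by multiplying all gains by $z$ and expanding in $z$ at fixed $T$. Let $\Delta$ be the difference between the largest and smallest mean total spike counts across stimuli. If $|\mathrm{Im}\,z|\,\Delta<\pi$, the summands of $\rho$ lie in a sector of opening less than $\pi$. The estimate used for Theorem 1(a) then shows that $\Phi$ is holomorphic in $z$. The terms in $z\ln z$ cancel between the two entropies, so this series for the information converges at $z=1$ whenever $\Delta<\pi$.

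Our analysis has two limitations. We have not identified the exceptional null sets in Theorems 1(b) and 2, so those results do not decide any one prescribed choice of probabilities and gains. The proofs also use Poisson firing and arbitrarily large spike counts, and do not cover cells with an absolute refractory period. They do apply to noise correlations produced by finitely many hidden states. If $s$ is read as such a state at a fixed stimulus, the theorems describe the noise entropy for that stimulus.

For Poisson populations, then, series methods are better founded on analyticity in the firing rate than on analyticity in the window length. The former always holds for the information. The latter is generically lost once different cells, or different spike times, signal different stimuli.

[1] S. P. Strong, R. Koberle, R. R. de Ruyter van Steveninck and W. Bialek, Phys. Rev. Lett. **80**, 197 (1998).

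[2] S. Panzeri, S. R. Schultz, A. Treves and E. T. Rolls, Proc. R. Soc. Lond. B **266**, 1001 (1999).

[3] S. Panzeri and S. R. Schultz, Neural Comput. **13**, 1311 (2001); arXiv:physics/9908027, Sec. 5.

[4] S. R. Schultz and S. Panzeri, Phys. Rev. Lett. **86**, 5823 (2001); arXiv:physics/0001006.

[5] D. Guo, Y. Wu, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011); arXiv:1004.3332. The result is stated there for the minimum mean square error, which is twice the derivative of the information.

[6] G. Han and B. Marcus, *Analyticity of entropy rate of continuous-state hidden Markov chains*, arXiv:1208.3261, Example 4.4.

[7] B. Nickel, J. Phys. A **32**, 3889 (1999).

[8] J. Siciak, Ann. Polon. Math. **22**, 145 (1969), extending a theorem of S. N. Bernstein (1912).

[9] J. A. McFadden, J. Soc. Indust. Appl. Math. **13**, 988 (1965).

[10] M. Klimek, *Pluripotential Theory* (Oxford University Press, 1991), Ch. 4.

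[11] P. Lelong, Proc. Amer. Math. Soc. **2**, 11 (1951).

[12] C. A. Tracy and H. Widom, J. Math. Phys. **54**, 123302 (2013).
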